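# FOLLOW-UP QUESTIONS IN MATCHING UNDER METRIC PRIVACY

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ private points in $\mathbb R^d$ are matched to $n$ public points under local metric privacy, one follow-up distance lowers the excess cost from $O(nd/\varepsilon)$ to $O(n\sqrt{d\log n}/\varepsilon)$. We ask whether further questions, chosen with knowledge of other people's answers, lower the exponent of $d$ again. If each person answers once, adaptivity gains only a constant factor: the optimal rate is $\Theta(n\min\{d,\sqrt{d\log n}\}/\varepsilon)$ for $d\le n^{1-\Omega(1)}$. If people answer $p$ times on average, on any schedule fixed in advance, the excess is at least $n\sqrt d\,(\log d)^{-O(p)}/\varepsilon$ in the same range. For $d=n$, it remains $n^{3/2-o(1)}/\varepsilon$ through $o(\log n/\log\log n)$ rounds, whereas a trusted server attains $O(n\log n/\varepsilon)$. The proofs conceal the dual prices of the assignment problem.

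## 1 Introduction

Assigning people to public sites by distance requires information about where they are. Metric privacy protects this information by requiring nearby inputs to produce similar reports (Chatzikokolakis et al., 2013). In the local model, each person randomizes their own report.

Direct perturbation gives excess matching cost $O(nd/\varepsilon)$. Anonymous (2027) improves this to $O(n\sqrt{d\log(2n)}/\varepsilon)$ with a *corrected projected representation*. After releasing a noisy point, each person releases a noisy distance to the candidate nearest that report. A single follow-up question thus takes the square root of the dimension.

That question ignores everyone else's answers, which suggests room for improvement. An optimal assignment is supported by prices on the candidates. A person who knows the prices can privately name a nearly best candidate, losing only $O(\log n/\varepsilon)$ (McSherry & Talwar, 2007). Prices are a property of the population, so a server might learn them from early respondents or from a few preliminary rounds.

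Existing lower bounds do not exclude this. Hu et al. (2026) show that a trusted server has optimal excess $\Theta(n\min\{d,\log n\}/\varepsilon)$. They leave the high-dimensional local rate open.

Our lower bounds rest on two ideas. First, prices can decide which of a person's many coordinates matters, and private answers reveal little about a typical coordinate. Second, the prices can themselves be encoded in other people's coordinates, selected by other prices. The server must then uncover one layer of prices at a time. This recursion adapts an idea from graph streaming (Assadi & Raz, 2020; Chen et al., 2021; Assadi & Sundaresan, 2023).

We make two contributions.

- We determine the optimal rate when each person answers once and every question may depend on all earlier answers. For $\log n\le d\le n^{1-\Omega(1)}$, the corrected projected representation is optimal, including its logarithm.
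- We show that the exponent $1/2$ survives $o(\log m/\log\log m)$ answers per person, where $m=\min\{n,d\}$. The questions may be fully adaptive, provided the order of speakers is fixed in advance.

Appendix E discusses related work on private matching, interaction, and streaming.

## 2 Problem Setup and Preliminaries

**Matching and privacy.** The points $Q=(q_i)_{i=1}^n$ are public and $R=(r_j)_{j=1}^n$ are private, with $n\ge2$. A permutation $\sigma$ costs $u(\sigma)=\sum_i\|q_i-r_{\sigma(i)}\|_2$. Its *excess* is $u(\sigma)-\mathrm{OPT}$.

At each step of a protocol, the server chooses a person and a randomizer using $Q$, public coins, and earlier answers. That person applies the randomizer to their point and publishes the result. Private memory adds no power, since it can be resampled given the person's point and past answers.

With the public coins fixed, a transcript or transcript prefix $\tau$ has probability

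$$\Pr[\tau\mid R]=\prod_j f_j(\tau,r_j), \tag{1}$$

where $f_j$ collects the steps at which $j$ speaks. The protocol is *locally $\varepsilon$-metric private* if

$$f_j(\tau,x)\le e^{\varepsilon\|x-x'\|_2}f_j(\tau,x')\qquad\text{for all }j,\tau,x,x'. \tag{2}$$

This says that the whole transcript is metric private. For continuous answers, read probabilities as densities relative to the law at one fixed input.

**Two kinds of interaction.** A protocol is *sequential* if nobody answers twice. Its order of speakers may be adaptive.

A protocol is *$p$-scheduled* if it has at most $pn$ steps and its sequence of speakers depends only on $Q$ and the public coins. Its questions may depend on all previous answers. Every protocol with $p$ simultaneous rounds is $p$-scheduled, since people who are not questioned can send empty answers.

Let $\mathcal R_{\rm seq}$ and $\mathcal R_p$ denote

$$\sup_Q\ \inf_{\text{protocol}}\ \sup_R\ \big(\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\big)$$

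for the two classes. Both are nondecreasing in $d$. Our hard distributions do not depend on the protocol, so we fix its public coins throughout.

**Known bounds.** For $\mathcal R\in\{\mathcal R_{\rm seq},\mathcal R_p\}$ and $m=\min\{n,d\}$,

$$\Omega\Big(\frac n\varepsilon\min\{d,\log n\}\Big)\le\mathcal R\le O\Big(\frac n\varepsilon\min\big\{m,\sqrt{m\log(2n)}\big\}\Big). \tag{3}$$

The upper bound uses no interaction (Anonymous, 2027, Theorems 4 and 5). The lower bound holds for every metric-private matching mechanism (Hu et al., 2026). We use it only in parameter ranges where it already implies our claims.

### 2.1 List Instances

A *list instance* has $n$ candidates and $n$ roles. Candidates are grouped into classes, and candidate $i$ carries a vector $v_i\in\mathbb R^k$ with $\|v_i\|_2\le1$. Role $j$ has a list of at most $\Delta$ classes, a real *list cost* for each, and a vector $z_j\in\mathbb R^k$. It may take only a candidate $i$ from a listed class. It then pays the list cost minus $\langle z_j,v_i\rangle$. Vectors that we do not specify are zero.

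A *list problem* is a distribution over such instances in which:

- the candidates and lists are fixed and admit a feasible assignment;
- the list costs take finitely many values, and the $z_j$ are bounded.

Roles are dealt to people by an independent uniform permutation. A protocol for a list problem must satisfy (2) only for changes in $z_j$. It outputs a feasible assignment, which may depend on both the transcript and the deal.

**Lemma 1 (Euclidean realization).** *Suppose every sequential protocol has expected excess at least $E$ on some list problem. If $d\ge k+2\Delta+2$, then $\mathcal R_{\rm seq}\ge E/2$. The same holds for $p$-scheduled protocols and $\mathcal R_p$.*

### 2.2 Private Tables

For $0<\eta\le1$, let $\nu_\eta$ be the law that is uniform on $[-1,1]$ with probability $\eta$ and is otherwise a uniform sign. We call a private vector $\xi\in[-1,1]^k$ a *table*.

**Lemma 2 (Average posterior bias).** *Let $\xi\sim\nu_\eta^k$, let $\log f$ be $\lambda$-Lipschitz on $\mathbb R^k$, and let $\psi$ be odd with $|\psi|\le1$. Then*

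$$\frac1k\sum_{i=1}^k\frac{|\mathbb E[f(\xi)\psi(\xi_i)]|}{\mathbb E f(\xi)}\le\frac{\lambda}{\eta\sqrt k}. \tag{4}$$

Both lemmas are proved in Appendix A. We apply (4) to the likelihood factors in (1), so it holds separately for every transcript.

## 3 Lower Bounds for Interactive Matching

### 3.1 One Answer per Person

Place people along a line and give each a window of $K$ cells of candidates. Each cell in the window rewards a different block of the person's table. A price gradient makes it optimal for everyone to move the same number $\theta$ of cells.

The gradient is set by short chains of other people whose costs sum to a multiple of $\theta$. A chain reveals almost nothing until all its members have spoken. Most people therefore answer before anyone knows which block matters.

**Theorem 3 (Sequential protocols).** *Fix $\delta\in(0,1)$. For $d\le n^{1-\delta}$ and every $\varepsilon>0$,*

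$$\mathcal R_{\rm seq}=\Theta\Big(\frac n\varepsilon\min\big\{d,\sqrt{d\log n}\big\}\Big), \tag{5}$$

*with constants depending only on $\delta$. For every $d$,*

$$\mathcal R_{\rm seq}=\Omega\Big(\frac n\varepsilon\sqrt{\min\{d,n/\log n\}}\Big). \tag{6}$$

The proof is in Appendix B.

### 3.2 Several Answers per Person

A second round defeats that construction, because the first reveals $\theta$. To resist further rounds, we encode each price through products of signs held by different people. Each sign is one entry of a large table, and its location is selected by an inner layer of prices. Every layer withstands $\Omega(n)$ more answers and weakens the bound by a polylogarithmic factor.

**Theorem 4 (Scheduled protocols).** *There is an absolute constant $C$ with the following property. For $\delta\in(0,1]$, $d\ge3$, $n\ge d^{1+\delta}$, every integer $p\ge1$, and every $\varepsilon>0$,*

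$$\mathcal R_p\ge\frac{n\sqrt d}{\varepsilon}\,(\log d)^{-Cp/\delta}. \tag{7}$$

The proof is in Appendix C. Applying (7) in dimension $\lfloor m^{1/(1+\delta)}\rfloor$, with $\delta=\sqrt{p\log\log m/\log m}$, removes the restriction on $n$.

**Corollary 5.** *If $m\to\infty$ and $p=o(\log m/\log\log m)$, then $\mathcal R_p\ge nm^{1/2-o(1)}/\varepsilon$. In particular, $\mathcal R_p=n^{3/2\pm o(1)}/\varepsilon$ when $d\ge n$.*

## 4 Other Metrics Require Distance Vectors

Anonymous (2027, Theorem 3) also obtains excess $2n^2/\varepsilon$ by perturbing each person's vector of distances. That argument uses only the triangle inequality. Our constructions show that it is nearly optimal among guarantees valid in every metric space.

**Proposition 6.** *Measure both cost and privacy in $\ell_\infty^n$. Then $\mathcal R_{\rm seq}=\Omega(n^2/(\varepsilon\log n))$. Moreover, $\mathcal R_p\ge n^{2-o(1)}/\varepsilon$ for $p=o(\log n/\log\log n)$.*

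The proof is in Appendix D.

## 5 Discussion

The first follow-up distance removes an error shared by all of a person's costs. In our instances, the remaining error comes from not knowing which costs will matter. That knowledge is spread across the population, and a few rounds cannot collect it.

The results are asymptotic worst-case bounds. They use instances of large diameter, as the upper bound (3) permits. Theorem 4 loses a polylogarithmic factor for fixed $p$, and we do not determine the rate for longer schedules. It also does not cover protocols that both revisit people and choose their speakers adaptively over many rounds.

## A Proofs of the Preliminary Lemmas

*Proof of Lemma 1.* Number the classes, and let $\kappa(i)$ be the class of candidate $i$. For each possible list with its costs, interpolate the costs by a polynomial. Then add a large multiple of

$$\prod_{\kappa'\text{ listed}}(\kappa-\kappa')^2.$$

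The resulting polynomial $P$ has degree at most $2\Delta$. It equals the list cost on listed classes and is as large as we wish on the others. Choose these multiples so that, under the costs $P(\kappa(i))-\langle z,v_i\rangle$, every infeasible assignment is worse than every feasible one.

Choose $c>0$ so that all the vectors $h_i=c(1,\kappa(i),\ldots,\kappa(i)^{2\Delta})$ have norm at most one. Let $\phi_P$ be the multiple of the coefficient vector of $P$ satisfying $\langle\phi_P,h_i\rangle=-P(\kappa(i))$. Complete $(v_i/2,h_i/2)$ to a unit vector $\omega_i$ with one more coordinate, and set

$$q_i=\Lambda\omega_i,\qquad r=(z,\phi_P,0).$$

For bounded $r$, we have $\|q_i-r\|_2=\Lambda-\langle r,\omega_i\rangle+O(1/\Lambda)$. Hence, uniformly over the list problem,

$$2\big(\|q_i-r\|_2-\Lambda\big)\longrightarrow P(\kappa(i))-\langle z,v_i\rangle\qquad(\Lambda\to\infty).$$

The map $z\mapsto r$ is an isometry, so a private Euclidean protocol gives a private protocol of the same class for the list problem. Replace any infeasible output by a fixed feasible assignment of roles, using the deal. This can only lower the limiting cost. The Euclidean protocol therefore has expected excess at least $E/2-o(1)$, uniformly over protocols. Let $\Lambda\to\infty$. □

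*Proof of Lemma 2.* By mollifying $\log f$, we may assume it is smooth. Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ negated. By symmetry,

$$|\mathbb E[f(\xi)\psi(\xi_i)]|\le\tfrac12\mathbb E|f(\xi)-f(\xi^{(i)})|\le\tfrac12\mathbb E\int_{-1}^1|\partial_if(\xi_{-i},t)|\,dt\le\frac1\eta\mathbb E|\partial_if(\xi)|.$$

The last step holds because $\nu_\eta$ dominates $\eta/2$ times Lebesgue measure on $[-1,1]$. Sum over $i$ and use $\|\nabla f\|_1\le\sqrt k\,\lambda f$. □

## B Proof of the Sequential Bound

*Proof of Theorem 3.* Put $g=\lceil200\log n\rceil$. We show that if $n\ge300$, $K\ge2$, $\ell\ge1$, $4K\ell\le d$, and $4K2^\ell g\le n$, then

$$\mathcal R_{\rm seq}\ge\frac{n\ell\sqrt K}{4000\,\varepsilon}. \tag{8}$$

**Construction.** Set

$$H=\lceil n/2^{\ell+1}\rceil,\qquad U=\frac{\ell\sqrt K}{100\varepsilon},\qquad k=K\ell.$$

Divide the $k$ coordinates into $K$ blocks of size $\ell$. Draw $\theta$ uniformly from $\{0,\ldots,K-1\}$.

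- *Cells.* Each $y\in\{1,\ldots,H+K-1\}$ is a class of $2^\ell$ candidates. Their vectors are the patterns $\{\pm1/\sqrt\ell\}^\ell$, placed in block $y\bmod K$.
- *Main roles.* Each position $x\in\{1,\ldots,H\}$ has $2^\ell$ roles. They list the cells $y=x,\ldots,x+K-1$, with list costs $U(y-x)^2$. Each has $z=U\xi/\sqrt\ell$ for its own independent table $\xi\sim\nu_1^k$.
- *Chains.* For each $y\in\{1,\ldots,K-1\}$, there are $2^\ell$ chains. A chain has classes $c_0,\ldots,c_g$, where $c_0$ is cell $y$, $c_g$ is cell $y+H$, and the others are new singletons. For $1\le s\le g$, its $s$th role lists $c_{s-1}$ at cost zero and $c_s$ at cost $2UH\zeta_s$.

Independently for each chain, draw $\zeta_1,\ldots,\zeta_{g-1}$ independently and uniformly from $\{1,\ldots,n^3\}$. Set $\zeta_g=\theta-\sum_{s<g}\zeta_s$.

There are $H2^\ell+(K-1)2^\ell g\le n$ roles and equally many candidates. Pad to $n$ with roles that each list one new singleton. At least $n/2$ roles are main roles. Lemma 1 applies because $K\ell+2K+2\le d$.

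**Prices.** Adding a price to a candidate changes every assignment's cost equally. Give cell $y$ the price $-2U\theta y$. Along each chain, let the price fall by $2UH\zeta_s$ from $c_{s-1}$ to $c_s$. This agrees with the endpoint prices because $\sum_s\zeta_s=\theta$.

Every chain role is now indifferent between its two classes. Completing the square shows that a feasible assignment costs a constant minus the sum, over main roles, of the *gain*

$$G=\langle z,v\rangle-U(y-x-\theta)^2.$$

Here $v$ and $y$ are the vector and cell of the assigned candidate. We always have $G\le U$, and $G\le0$ unless $y=x+\theta$.

**A good assignment.** Send the main roles at $x$ to cell $x+\theta$. In chains with $y\le\theta$, let each role take $c_{s-1}$. In the other chains, let each take $c_s$. This fills every class.

Consider the roles at $x$ and the sign patterns of their tables on block $(x+\theta)\bmod K$. In expectation, at least a $1-1/e$ fraction of the $2^\ell$ patterns occur. For each pattern that occurs, give its candidate to one role having that pattern. Assign the others by any rule depending only on signs.

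Signs and magnitudes are independent. A role receiving its own pattern therefore has expected gain $U/2$, and any other has expected gain at least $-U/2$. The expected gain per main role is at least

$$(1-2/e)\,U/2\ge0.13\,U. \tag{9}$$

**The protocol's gain.** Let anyone who is never questioned give an empty answer at the end. Since the deal is uniform, the roles speak in a uniform order independent of the instance, even if speakers are chosen adaptively. Call the last $\lceil n/100\rceil$ speakers *late* and the others *early*.

A chain has no late role with probability at most $0.99^g\le n^{-2}$. Thus every chain has a late role with probability at least $1-1/n$. Condition on such an order.

If a chain's role $g$ is late, its early costs are independent of $\theta$. If a role $s<g$ is late, they depend on $\theta$ only through $\zeta_s-\theta$. Replacing $\theta$ by zero changes that variable's law by at most $n^{-2}$ in total variation. Summing over chains, the early transcript under any $\theta$ is within $1/n$ of its law under $\theta=0$.

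Fix an early main role at $x$. Given the full transcript and $\theta$, equation (1) shows that its table has law proportional to $f\,d\nu_1^k$. The factor $f$ depends only on the early transcript, and $\log f$ is $(\sqrt k/100)$-Lipschitz.

Let $\beta(\theta)\in[0,1]$ be the average absolute posterior mean of the entries in block $(x+\theta)\bmod K$. The role's conditional expected gain is at most $U\beta(\theta)$. Lemma 2 with $\psi(t)=t$ gives $K^{-1}\sum_\theta\beta(\theta)\le0.01$ for every early transcript. Hence $\mathbb E\beta(\theta)\le0.01+1/n$.

A role is late with probability at most $0.01+1/n$. Including late roles and bad orders, the expected gain per main role is at most

$$(0.02+3/n)\,U\le0.03\,U.$$

Comparison with (9) gives expected excess at least $nU/20$. Lemma 1 yields (8).

**Choosing the parameters.** For (5), take $\ell=\lfloor(\delta/2)\log_2n\rfloor$ and $K=\lfloor d/(4\ell)\rfloor$. These are admissible when $d\ge8\log_2n$ and $n$ is large in terms of $\delta$. For (6), take $\ell=1$ and $K=\lfloor\min\{d/4,n/(8g)\}\rfloor$, which are admissible when $d\ge8$ and $n$ is large. The remaining cases and the upper bound follow from (3). □

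## C Proof of the Scheduled Bound

Fix positive integers $M$ and $D$, to be chosen in Appendix C.4, and set

$$T=128p+2,\quad g=8\lceil\log_2d\rceil,\quad L=4DTM,\quad B=3DML,\quad A=16gB+1.$$

Define the positions, interior positions, and possible shifts by

$$X=\{1,\ldots,L\}^D,\qquad X_t=\{tM+1,\ldots,L-tM\}^D,\qquad \Theta=\{-M,\ldots,M\}^D.$$

Then $|X_T|=(1-\frac1{2D})^D|X|\ge|X|/2$. Let $K=|\Theta|$, and write $\bar y$ for $y$ reduced coordinatewise modulo $2M+1$. These $K$ residues index the entries of a table. Finally, put

$$N=2|X|A^T,\qquad \eta=A^{-2T},\qquad w_t=\frac{\eta\sqrt K}{2\varepsilon}A^{1-t}.$$

Until Appendix C.4, assume

$$d\ge64,\qquad T\le d,\qquad 9K\le d,\qquad N\le\min\{n,d^2\}. \tag{10}$$

### C.1 The network

Take a directed acyclic network with equally many designated sources and sinks. Create a role for each non-sink node and a candidate for each non-source node. A node's role may take its own candidate, if there is one, at cost zero. It may also take an out-neighbor's candidate at the cost of the arc. Feasible assignments then correspond, with equal cost, to systems of node-disjoint paths joining all sources to all sinks.

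We build the network from *modules*. A module has an input node and an output node for each $x\in X$, and a *target* $b:X\to\{0,1\}$. At level $t$, it is designed to charge $w_tb(x)$ for travel from input $x$ to output $x$.

**Level zero.** Join input $x$ to output $x$ by one arc of cost $w_0b(x)$.

Now let $t\ge1$, and suppose level-$(t-1)$ modules have been defined.

**Tolls.** For $h:X\to\{-B,\ldots,B\}$, a *toll* consists of $2B$ level-$(t-1)$ modules in series. Their targets are $\mathbf 1[h(x)\ge i]$ for $-B<i\le B$, which sum to $h(x)+B$.

**Jumps.** A *jump by $\theta\in\Theta$* has three parts in series:

1. a toll for $2\langle\theta,x\rangle+\|\theta\|_2^2$;
2. arcs $x\to y$ for $x,y\in X$ with $y-x\in\Theta$, of cost $w_{t-1}(\|y-x\|_2^2-2B)$;
3. a toll for $-2\langle\theta,y\rangle$.

The intended charges add up to

$$w_{t-1}\|y-x-\theta\|_2^2. \tag{11}$$

The middle arcs and their costs do not depend on $\theta$.

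**Level $t$.** Draw independent uniform *shifts* $\theta_1,\ldots,\theta_g\in\Theta$. Build two parallel *rails*, labelled $\alpha=\pm1$. Each consists of jumps by

$$\theta_1,\ -\theta_1,\ \ldots,\ \theta_g,\ -\theta_g$$

in series. The module's inputs are those of rail $+1$. Position $x$ at the end of rail $\alpha$ has an arc to output $x$ of cost $w_t(1-\alpha)/2$.

In the jump by $\theta_s$, but not in the return jump, the middle arcs may also change rails. Every middle arc from $(x,\alpha)$ to $(y,\alpha')$ in that jump has the additional cost

$$\frac{w_t}2\big(1-\alpha\alpha'\,\xi_{s,x}(\bar y)\big)\ \ge0, \tag{12}$$

where $\xi_{s,x}$ is a table. Its *key* is the entry $\xi_{s,x}(\overline{x+\theta_s})$.

The $g$ tables at position $x$ form a *bundle*. Draw them independently from $\nu_\eta^K$ and condition on the signs of their keys having product $(-1)^{b(x)}$. Relative to independent tables, this law has density

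$$1+(-1)^{b(x)}\prod_{s=1}^g\operatorname{sgn}\xi_{s,x}(\overline{x+\theta_s}). \tag{13}$$

Every module uses fresh shifts, and bundles are independent given all shifts.

**The list problem.** A level-$t$ module consists of $16gB$ submodules and $|X|$ further nodes. A level-$T$ module therefore has at most $N$ nodes.

Take $\lfloor n/N\rfloor$ independent level-$T$ modules with target zero. Their inputs and outputs in $X_T$ are the sources and sinks. Pad to $n$ roles as before.

Each candidate is its own class, and lists have length at most $2K+1$. To realize (12), give the tail role $z=\alpha w_t\xi_{s,x}/2$ and the head candidate $v=\alpha'e_{\bar y}$, and add $w_t/2$ to the list cost. No node is both such a tail and such a head, so no other cost changes.

The arcs do not depend on the random choices. Thus we have a list problem with $k=K$, and Lemma 1 applies because $5K+4\le d$.

### C.2 Costs of paths

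**Lemma 7.** *Suppose all keys in a level-$t$ module and its submodules are $\pm1$.*

1. *Every path from input $x$ to output $x$ costs at least $w_tb(x)$.*
2. *If $t\ge1$, an input-output path costs at least $w_{t-1}$ whenever its endpoints have different positions or one of its $2g$ jumps has the wrong displacement.*
3. *There are node-disjoint paths from input $x$ to output $x$, for all $x\in X_t$, of cost exactly $w_tb(x)$.*

*Proof.* We use induction on $t$. Level zero is immediate, and no path there changes position.

Let $t\ge1$. By induction, every traversal of a submodule has nonnegative cost. The only negative terms are the $2g$ middle arcs, each of cost at least $-2Bw_{t-1}$. If the path changes position across a submodule, its cost is therefore at least

$$w_{t-2}-4gBw_{t-1}\ge w_{t-1}.$$

Otherwise each jump costs at least (11). A wrong displacement again forces cost at least $w_{t-1}$, which exceeds $w_t$.

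In the remaining case, the path returns to $x$ after each pair of jumps and meets only keys in (12). It pays $w_t$ whenever its new rail differs from its old rail times the key. If it never pays this penalty, it ends on rail $(-1)^{b(x)}$ and pays $w_tb(x)$ on the last arc. This proves the first two claims.

For the third, follow the correct displacements and the keys. If $x\in X_t$, both $x$ and $x+\theta_s$ lie in $X_{t-1}$, so the inductive paths are available. Distinct starting positions enter each submodule at distinct positions. □

In particular, the list problem has a feasible assignment.

### C.3 The outer shifts remain hidden

**Lemma 8.** *Fix a level-$T$ module and one of its sources. For every $p$-scheduled protocol, the output path from that source has the wrong displacement in its first level-$T$ jump with probability at least $1/2$.*

*Proof.* Condition on all data outside this module.

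**Epochs.** Split the schedule into $T-2=128p$ consecutive epochs of at most $n/64$ steps, and append one empty epoch. Let $\tau_i$ be the transcript after $i$ epochs.

Each table is held by two people. Call it *silent* in an epoch if neither speaks. For a fixed bundle and epoch, the probability over the deal that at least $g/2$ tables are not silent is at most

$$2^g\cdot2^{g/2}\cdot64^{-g/2}\le2^{-g}.$$

Here we choose the tables, choose one holder of each, and require all chosen holders to speak. Except with probability $TN2^{-g}$, every bundle has at least $g/2$ silent tables in every epoch. Fix such a deal.

**Posterior biases.** For a table $\xi$ and a transcript prefix $\tau$, let $f(\xi)$ be the product of its holders' factors in (1). Their list costs are fixed, so $f$ does not involve any shift. Also, $\log f$ is $\varepsilon w_1$-Lipschitz. Define

$$\beta^\tau(i)=\frac{\int f(\xi)\operatorname{sgn}\xi(i)\,d\nu_\eta^K}{\int f\,d\nu_\eta^K}\in[-1,1].$$

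Lemma 2 gives, for every $\tau$,

$$\frac1K\sum_i|\beta^\tau(i)|\le\frac{\varepsilon w_1}{\eta\sqrt K}=\frac12. \tag{14}$$

**Intermediate distributions.** For $0\le t\le T$, let $P_t$ impose the conditioning (13) only at levels $1,\ldots,t$. Thus $P_T$ is the true law.

Write $\boldsymbol\theta$ for the collection of all shifts. They are independent and uniform under every $P_t$. A module's target depends only on its parent's shifts. Consequently, for $t\ge2$:

> Under $P_{t-2}$, the level-$t$ shifts are independent of all inputs, and hence of the transcript. $\quad(*)$

Let $\gamma_t$ be the total variation distance between the laws of $(\boldsymbol\theta,\tau_{t-1})$ under $P_t$ and $P_{t-1}$. Since $\tau_0$ is empty, $\gamma_1=0$. We claim that

$$\gamma_t\le\gamma_{t-1}+N2^{-g/2}\qquad(2\le t\le T). \tag{15}$$

Under $P_{t-1}$, the level-$t$ tables are independent of one another, of the shifts, and of all other data. By (1), they remain independent given $(\boldsymbol\theta,\tau_{t-1})$, with laws proportional to $f\,d\nu_\eta^K$. Taking conditional expectations in (13) shows that the likelihood ratio of $(\boldsymbol\theta,\tau_{t-1})$ is

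$$Z=\prod_{\text{level-}t\text{ bundles}}\Big(1+(-1)^{b(x)}\prod_{s=1}^g\beta_{s,x}^{\tau_{t-1}}(\overline{x+\theta_s})\Big).$$

If a table is silent in epoch $t-1$, its biases do not change during that epoch. Restricting to these tables, define

$$S=\sum_{\text{level-}t\text{ bundles}}\ \prod_{s\text{ silent}}\big|\beta_{s,x}^{\tau_{t-2}}(\overline{x+\theta_s})\big|.$$

Then $Z\ge\max\{0,1-S\}$, and $S$ is a function of $(\boldsymbol\theta,\tau_{t-2})$. Therefore

$$\gamma_t=\mathbb E_{P_{t-1}}(1-Z)_+\le\mathbb E_{P_{t-1}}\min\{1,S\}\le\gamma_{t-1}+\mathbb E_{P_{t-2}}S.$$

By $(*)$, the key locations within a bundle are independent and uniform given $\tau_{t-2}$ under $P_{t-2}$. By (14), each summand of $S$ has expectation at most $2^{-g/2}$. There are at most $N$ summands, which proves (15).

**Guessing the shift.** The full transcript is $\tau_{T-2}$. Under $P_{T-2}$, statement $(*)$ shows that the output displacement is correct with probability $1/K$. Passing to $P_T$ adds at most $\gamma_{T-1}+\gamma_T$. Including bad deals, the probability is at most

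$$\frac1K+3TN2^{-g/2}\le\frac13+\frac3d\le\frac12,$$

by (10) and the choice of $g$. □

### C.4 Excess cost and parameters

*Proof of Theorem 4.* **One module.** Round every key to its sign. In the rounded module, Lemma 7 gives an assignment of cost zero. It also shows that every output path has nonnegative cost. By Lemmas 7 and 8, the protocol's assignment has expected rounded cost at least

$$|X_T|\,w_{T-1}/2\ge|X|\,w_{T-1}/4.$$

There are at most $N/2$ keys. Each differs from its sign with probability $\eta$, since (13) conditions only on signs. Rounding one key changes any assignment's cost by at most $w_1$. Undoing the rounding for both assignments therefore loses, in expectation, at most

$$\eta Nw_1=2|X|\,w_{T-1}/A^2\le|X|\,w_{T-1}/8.$$

**All modules.** There are at least $n/(2N)$ modules, each contributing expected excess at least $|X|w_{T-1}/8$. Lemma 1 gives

$$\mathcal R_p\ge\frac{n\,w_{T-1}}{64A^T}=\frac{n\sqrt K}{\varepsilon}\cdot\frac{A^{2-4T}}{128}\ge\frac{n\sqrt K}{\varepsilon}A^{-4T}. \tag{16}$$

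**Choosing the parameters.** Put $A_0=(\log d)^{11/\delta}$. Suppose first that $d$ is below a fixed constant, or $p>\log d$, or $d<A_0^{T+2}$. For sufficiently large $C$, inequality (7) then follows from the bound $\Omega(n/\varepsilon)$ in (3).

Otherwise, let $2M+1$ be the least odd integer that is at least $(\log d)^{3/\delta}$. Let $D$ be the largest integer with

$$K=(2M+1)^D\le\frac d{9A_0^T}.$$

Since $9(2M+1)\le A_0^2$, we have $1\le D\le\log d$ and $K\ge dA_0^{-T-2}$. For large $d$, the bound $T\le130\log d$ gives

$$A=O(M^2\log^4d)\le A_0,\qquad |X|\le(2DT)^DK\le(\log d)^{3D}K\le K^{1+\delta}.$$

Hence $N\le2K^{1+\delta}A_0^T\le d^{1+\delta}$, and (10) holds. Substitution in (16) yields

$$\mathcal R_p\ge\frac{n\sqrt d}{\varepsilon}A_0^{-5T}.$$

Since $T\le130p$, this proves (7). □

## D Proof of the Bound for Other Metrics

*Proof of Proposition 6.* We replace Lemma 1 by a direct realization. Put $q_i=-\Lambda e_i$ in $\ell_\infty^n$. Place each person at their vector of $n$ costs, using a large constant for unlisted candidates. For large $\Lambda$, the distance to $q_i$ is exactly $\Lambda$ plus the $i$th cost.

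In Appendix B with $\ell=1$, and throughout Appendix C, every $v_i$ is zero or a signed coordinate vector. The map from $z$ to the person's point is therefore 1-Lipschitz between the sup norms. The proof of Lemma 2 now has $\|\nabla f\|_1\le\lambda f$, which replaces $\sqrt k$ by $k$ in (4).

We may consequently multiply $U$ and all $w_t$ by $\sqrt K$, leaving the other steps unchanged. Taking $K$ of order $n/\log n$ in Appendix B proves the first claim. For the second, use Appendix C with the parameter $d=\lfloor n^{1/(1+\delta)}\rfloor$ and $\delta=\sqrt{p\log\log n/\log n}$. □

## E Related Work

### E.1 Metric-private matching

The local matching model and the upper bounds in (3) are due to Anonymous (2027). Hu et al. (2026) determine the trusted-server rate using Gumbel noise and a packing argument. Their lower bound applies to local protocols, but it stops growing once $d$ exceeds $\log n$. Ours grow polynomially with $d$ and allow interaction.

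### E.2 Interaction in local privacy

Duchi et al. (2018) develop minimax lower bounds for sequential protocols. Joseph et al. (2019; 2020) separate sequential from full interaction, and Dagan & Feldman (2020) prove limits on noninteractive learning. These works use ordinary local privacy, which bounds what a person can reveal in total. Under metric privacy, large features of a point can be revealed almost exactly, so our constructions must hide them across people.

Lemma 2 is in the spirit of Fisher-information bounds for private channels (Barnes et al., 2020). The factorization (1) is the standard rectangle property of protocols.

### E.3 Matching with limited communication

Dobzinski et al. (2014) and Alon et al. (2015) study how many rounds of short messages matching requires. With unrestricted interaction, nearly linear communication suffices (Blikstad et al., 2022).

The closest techniques are the multi-pass streaming lower bounds of Assadi & Raz (2020), Chen et al. (2021), and Assadi & Sundaresan (2023). From this line of work we take the idea of recursively hiding which part of a dense graph matters. Parity gadgets appear in Assadi & N (2021) and, for random arrival orders, in Assadi & Behnezhad (2021). Grids with many possible directions go back to the Ruzsa–Szemerédi graphs of Fischer et al. (2002). Additive secret sharing, the reduction from disjoint paths to assignment, and the moment-curve embedding in Lemma 1 are classical.

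The streaming results limit memory over repeated passes, and our proofs do not invoke them. Here the server remembers every answer and may use any fixed schedule of speakers. Additive tolls perform the hidden selection, and metric privacy supplies the bias bound that drives the recursion.
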